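# Safe and Unsafe Mixtures of Generalized Proportional Allocation and MaxPressure Control in Dynamical Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic point-queue networks with constant demand and routing, in which some nodes run Generalized Proportional Allocation (GPA) and the others run MaxPressure. Each controller is maximally stabilizing when all nodes use it; for MaxPressure this relies on a standard condition on the phases, which we assume. For every directed map of junctions, we determine which assignments of the two controllers keep this guarantee for all choices of lanes, phases, capacities, routing and strictly feasible demand. They are exactly those in which no road leads from a MaxPressure node to a GPA node. Every other assignment can fail at arbitrarily low load. Two junctions in series, with many parallel lanes, are enough: with MaxPressure upstream and a two-phase GPA signal downstream, the queues grow linearly from an open set of large initial states. The same network is stable under the other three assignments, and also when the GPA signal is replaced by a fixed-time plan with spare capacity. For single-cell phases, we prove that every mixture is stable if the node loads sum to less than one, that this constant is optimal, and that instability can occur with six cells at high load.

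## I. Introduction

Stability theorems for decentralized service allocation usually assume that the whole network follows one rule. Road networks, however, are equipped gradually and by several authorities. It therefore matters whether a guarantee survives when two good controllers operate side by side.

In this paper we answer this question for the two controllers that Nilsson and Como [1] place in a common model of dynamical flow networks. MaxPressure [2], [3] compares the queues entering a node with those immediately downstream. Generalized Proportional Allocation (GPA), which builds on proportional fairness [4], [5], reads only the entering queues. The main theorem of [1] states that GPA keeps all queues bounded whenever the demand is in the interior of the stability region. Its authors also point out that the controller is convenient to roll out, because it needs no data about the rest of the network. Their theorem assumes that every node runs GPA.

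Our main contribution is to determine how far this assumption can be relaxed when the remaining nodes run MaxPressure. Maximal stability persists if no link leads from a MaxPressure node to a GPA node. If the road map permits even one such connection, then for every $\rho>0$ one can choose lanes, phases, capacities, routing and demand so that all node loads are at most $\rho$ and the queues diverge from suitable initial states. Hence, on a strongly connected map, no mixed deployment guarantees any positive fraction of capacity uniformly over these choices. The counterexample has two nodes and no cycle, and no tuning of the GPA parameter removes it. It does disappear when GPA is replaced by a fixed-time plan, so its cause is the interaction of the two feedback laws.

Partial installation of MaxPressure has been studied in [6], [7], and combinations of different pressure-based controllers in [8]. Two negative results are closest to ours. Koukopoulos et al. [9] show that compositions of universally stable packet protocols can be unstable under adversarial injections. Liang and Modiano [10] show that BackPressure can fail in the presence of uncontrolled nodes; in their example it routes traffic towards a node that never serves it. Here demand and routing are constant, and both controllers are maximally stabilizing. We know of no earlier stability analysis of mixtures of GPA and MaxPressure.

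The proof borrows several ideas. Instability through growing oscillations is classical [11], [12], and can occur at arbitrarily low load [13]. Queues that could be served together but are forced to take turns form a virtual station [14]. Bramson, D'Auria and Walton [15] lower the weight of a stream under MaxWeight by spreading it over many parallel queues. Separation of time scales in processor sharing is used, e.g., in [16]. In the examples of [11]–[13] and [15], the graph of stations contains a cycle. In ours, the loop is closed only by the downstream measurements that MaxPressure takes.

Section II describes the model. Section III gives two sufficient conditions for stability, and Section IV constructs the unstable networks. Section V classifies the safe deployments, and Section VI concludes. The two lemmas are proved in the Appendix.

### A. Notation

Vector inequalities and the positive and negative parts $[\cdot]_\pm$ are entrywise, and $\mathbf 1$ is the all-one vector. Statements about derivatives and flows hold for almost every time. We often use the following fact: if $f$ is locally absolutely continuous, $f(T)\le0$, and $\dot f\le 0$ wherever $f>0$, then $f\le0$ on $[T,\infty)$.

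## II. Dynamical Flow Networks with Two Controllers

We use the model of [1]. The links of a directed multigraph are called *cells*. A cell joins two distinct nodes or enters a node from outside. Cell $i$ has capacity $c_i>0$, constant exogenous inflow $\lambda_i\ge0$, volume $x_i$ and outflow $z_i$. A constant fraction $R_{ij}$ of this outflow moves to cell $j$, and $R_{ij}>0$ only if $j$ leaves the node that $i$ enters. The rest leaves the network. We assume that $R$ has spectral radius less than one and that

$$a=(I-R^T)^{-1}\lambda>0 .$$

This gives the out- and in-connectedness required in [1]. A node is *terminal* if all the outflow of the cells entering it leaves the network.

A *phase* of node $v$ is a set of entering cells that may be served together, and every cell belongs to some phase. The phases of a node are *orthogonal* if they are disjoint, and *single-cell* if they are singletons. Let $P$ be the cell–phase incidence matrix and $C=\operatorname{diag}(c)$. A superscript $(v)$ denotes restriction to node $v$. Each node chooses time fractions $\nu^{(v)}\in\mathcal U_v=\{\nu\ge0:\mathbf 1^T\nu\le1\}$, and

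$$\dot x=\lambda-(I-R^T)z,\qquad x\ge0,\qquad 0\le z\le CP\nu,\qquad x^T(CP\nu-z)=0. \tag{1}$$

The *load* of node $v$ is

$$\rho_v=\min\{\mathbf 1^T\nu:\ \nu\ge0,\ C^{(v)}P^{(v)}\nu\ge a^{(v)}\}.$$

The vector $a$ is in the interior of the stability region of [1] exactly when all loads are less than one.

**GPA.** Given a parameter $\xi_v>0$, node $v$ chooses a maximizer over $\mathcal U_v$ of

$$\sum_{i\text{ entering }v} x_i\log (C^{(v)}P^{(v)}\nu)_i+\xi_v\log(1-\mathbf 1^T\nu).$$

For orthogonal phases, by [1, Lemma 1], phase $Q$ receives

$$\nu_Q=\frac{\sum_{i\in Q}x_i}{\xi_v+\sum_{i\text{ entering }v}x_i}. \tag{2}$$

We shall use the following part of [1, Theorem 1]: *if every node runs GPA and all loads are less than one, then every solution is bounded.*

**MaxPressure.** The *pressure* of cell $i$ is $p_i=x_i-\sum_jR_{ij}x_j$. Node $v$ chooses a maximizer over $\mathcal U_v$ of $\sum_i p_i(C^{(v)}P^{(v)}\nu)_i$. The capacity weights follow [3] and are omitted in [1, Example 2]. The two versions coincide in all our unstable deployments, where the cells entering the MaxPressure node have equal capacities.

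Throughout, we assume that **every MaxPressure node is terminal or has phases closed under taking nonempty subsets**. This lets it stop serving a cell of negative pressure. Single-cell phases satisfy the assumption.

A *deployment* assigns one of the two controllers to each node. A *solution* consists of a locally absolutely continuous $x$ and measurable $\nu,z$ that satisfy (1) and the control laws for almost all $t\ge0$. Ties may be broken in any way.

**Definition 1.** A network with a deployment is *stable* if every solution is bounded. It is *linearly unstable* if there is a nonempty open set of initial states from which solutions exist and all satisfy $\liminf_{t\to\infty}\|x(t)\|/t>0$.

**Remark 1.** If the GPA nodes have orthogonal phases, solutions exist from every initial state. Indeed, the velocities permitted by (1) and the controllers define a bounded set-valued map on the nonnegative orthant, with closed graph and nonempty convex values. Taking $z_i=0$ on empty cells gives a velocity in the tangent cone of the orthant. Under these conditions, the viability theorem [17, Ch. 4, Sec. 2] provides a global trajectory in the orthant. A measurable selection then provides $\nu$ and $z$.

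## III. Sufficient Conditions for Stability

Let $G$ and $M$ be the sets of cells entering GPA nodes and MaxPressure nodes, respectively. The first condition combines the theorem of [1] with the quadratic Lyapunov function of [2].

**Proposition 1.** *If all loads are less than one and no cell leads from a MaxPressure node to a GPA node, then the network is stable.*

*Proof.* Since $R_{MG}=0$, the cells in $G$ form an autonomous GPA network with the same loads. Thus $x_G$ is bounded, and so is

$$\int_0^t(z_G-a_G)\,ds=(I-R_{GG}^T)^{-1}\big(x_G(0)-x_G(t)\big).$$

Let $\rho<1$ bound the loads. At each MaxPressure node, some admissible control offers at least $a_i/\rho$ to every entering cell $i$. Delete the cells of negative pressure from the phases it uses; at a terminal node there are none. The result is again admissible, so the maximum of the objective is at least $\sum_i a_i[p_i]_+/\rho$. Moreover, $z_i<(CP\nu)_i$ only if $x_i=0$, and then $p_i\le0$. Therefore

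$$p_M^Tz_M\ge \rho^{-1}a_M^T[p_M]_+ . \tag{3}$$

Put $\tilde x=x_M-(R_{GM})^T\int_0^t(z_G-a_G)\,ds$. Then $\tilde x-x_M$ is bounded, $\dot{\tilde x}=(I-R_{MM}^T)(a_M-z_M)$, and $p_M=(I-R_{MM})x_M$. By (3),

$$\frac{d}{dt}\frac{\|\tilde x\|^2}{2}=p_M^T(a_M-z_M)+O(1)\le-(\rho^{-1}-1)a_M^T[p_M]_+-a_M^T[p_M]_-+O(1).$$

As $a>0$ and $I-R_{MM}$ is invertible, this is negative when $\|\tilde x\|$ is large. Hence $x_M$ is bounded. ∎

**Remark 2.** The proof also applies if a terminal MaxPressure node is switched to a *fixed-time plan with spare capacity*, i.e., a constant control with $C^{(v)}P^{(v)}\nu>a^{(v)}$. At such a node $p_i=x_i\ge0$, so (3) still holds for $\rho$ close enough to one.

The second condition places no restriction on the topology.

**Proposition 2.** *If the GPA nodes have orthogonal phases and $\sum_i a_i/c_i<1$, then the network is stable. When all phases are single-cell, this condition reads $\sum_v\rho_v<1$.*

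*Proof.* The linear function $V=\mathbf 1^TC^{-1}(I-R^T)^{-1}x$ has positive coefficients, and

$$\dot V=\sum_i a_i/c_i-\sum_i z_i/c_i .$$

Suppose that some cell in $M$ has positive pressure. Its node then allocates all its time to phases of positive pressure, each of which contains a nonempty cell. Hence $\sum_i z_i/c_i\ge1$.

Otherwise $p_M\le0$, which gives $x_M\le(I-R_{MM})^{-1}R_{MG}x_G$. If $V$ is large, some GPA node $v$ then has a large total volume $X$, and (2) gives $\sum_i z_i/c_i\ge X/(\xi_v+X)$.

In both cases $\dot V<0$ when $V$ is large enough. ∎

Since $a_i/c_i$ is at most the load of the node that $i$ enters, an unstable network with orthogonal GPA phases and loads at most $\rho$ needs at least $1/\rho$ cells. The next section shows that it needs only two nodes.

## IV. Instability of GPA Downstream of MaxPressure

**Theorem 1.** *For every $\rho\in(0,1)$ there is a network with two nodes, $0$ and $1$, both of load at most $\rho$, with the following properties. Every cell enters node $0$ from outside or leads from node $0$ to node $1$. Node $0$ has single-cell phases and node $1$ has two orthogonal phases. Moreover:*

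*(i) with MaxPressure at node $0$ and GPA at node $1$, the network is linearly unstable for every $\xi_1>0$;*

*(ii) it is stable under the other three deployments, and also with MaxPressure at node $0$ and any fixed-time plan with spare capacity at node $1$.*

The idea is as follows. Suppose that a cell of very large capacity needs a fraction $\mu$ of the time of a GPA node. By (2), it receives this fraction only when its volume is about $\mu/(1-\mu)$ times the total volume of the other cells. GPA thus copies the sum of many short queues into a single cell, and MaxPressure reads this as downstream congestion. We use this effect to make $K$ streams close one another's entrances, so that they take turns although they share a phase. Each stream needs a fraction $r$ of that phase's time, and we choose $Kr>1$.

### A. Streams that take turns

The first lemma isolates the oscillation. In it, $E_k$ is the volume of stream $k$ waiting at the entrance, and $H_k$ is the volume already admitted. The entrance is closed when $E_k$ is appreciably below a threshold $B_k$. Stream indices are read modulo $K$, and the clock starts at a time $T>0$.

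**Lemma 1.** *Let $K\ge2$, $1/K<r<1$ and $\sigma=(1-r)/(2r)$. There is $b\ge2$ such that the following holds with $\eta=1/(Kb^K)$. Let $\theta\in[0,2]$ and $T>0$, and let $E_k,H_k:[T,\infty)\to\mathbb R_+$ be locally absolutely continuous, with*

$$\dot E_k=1-u_k,\qquad \dot H_k=u_k-y_k,\qquad u_k\ge0,\qquad k=1,\dots,K. \tag{4}$$

*Put $B_k=\theta H_k+\sum_{l=1}^{K-1}b^lH_{k-l}$, and assume that, for every $k$:*

*(a) $E_k\le B_k+\eta t$;*

*(b) $u_k=0$ wherever $E_k<B_k-\eta t$;*

*(c) $y_k\ge1+\sigma$ wherever $H_k\ge\eta t$;*

*(d) $r\int_s^t y_k\le t-s+\eta t$ for all $T\le s\le t$.*

*Assume also that, at time $T$:*

*(e) $H_1,E_2,\dots,E_K$ are within $\eta T$ of $T$, and $E_1,H_2,\dots,H_K$ are at most $\eta T$.*

*Then $\inf_{t\ge T}t^{-1}\sum_k\big(E_k(t)+H_k(t)\big)>0$.*

### B. Two-layer networks

Fix $K,r,\sigma,b$ as in Lemma 1. Fix also $\mu\in(0,1)$, and put $\kappa=\mu/(1-\mu)$. A *two-layer network* consists of a node $0$, one or more terminal nodes, and $K$ streams. Stream $k$ has a weight $w_k>0$, a number $n_k$ of lanes, and a terminal node $g(k)$.

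- Lane $i$ of stream $k$ consists of two cells. The cell $e_{ki}$ enters node $0$ from outside, with capacity $c_0$ and exogenous inflow $2w_k/n_k$. The cell $h_{ki}$ leads from $0$ to $g(k)$ and has no exogenous inflow. Node $0$ has single-cell phases.
- For each terminal node $g$, a *cross cell* $q_g$ leads from $0$ to $g$. It has capacity $\Gamma$ and exogenous inflow $\mu\Gamma$, and it forms a phase by itself.
- Half of the outflow of $e_{ki}$ goes to $h_{ki}$. A further fraction $\pi_{kj}$ is spread evenly over $h_{j1},\dots,h_{jn_j}$, and a fraction $\tau_{kg}$ goes to $q_g$. The rest leaves the network. We require $\sum_j\pi_{kj}+\sum_g\tau_{kg}\le1/2$.
- Each terminal node is *shared* or *split*. At a shared node, all entering cells $h_{ki}$ form one phase and have capacities $w_k/(n_kr(1-\mu))$. A split node receives one stream $k$, and each $h_{ki}$ is a phase by itself, with capacity $w_k/(r(1-\mu))$.

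Define

$$E_k=\frac1{2w_k}\sum_i x_{e_{ki}},\qquad H_k=\frac1{w_k}\sum_i x_{h_{ki}},\qquad X_g=\sum_{k:\,g(k)=g}w_kH_k .$$

If the lanes of each stream hold equal volumes and $x_{q_g}=\kappa X_g$ for all $g$, the definition of pressure gives

$$\frac{n_k}{2w_k}\,p_{e_{ki}}=E_k-\sum_j\beta_{kj}H_j,\qquad \beta_{kj}=\frac{\mathbf 1_{\{j=k\}}}{4}+\frac{n_kw_j}{2w_k}\Big(\frac{\pi_{kj}}{n_j}+\kappa\,\tau_{k,g(j)}\Big). \tag{5}$$

The next lemma shows that these equalities remain accurate enough for Lemma 1 to apply.

**Lemma 2.** *Consider a two-layer network such that, for some $\theta\in[0,2]$ and all $k,j$,*

$$\beta_{kk}=\theta,\qquad \beta_{k,k-l}=b^l\quad(1\le l\le K-1), \tag{6}$$

$$c_0\ge2\Big(2+\frac{Kb^K}{r(1-\mu)}\Big)\sum_l w_l, \tag{7}$$

$$c_0\,\pi_{kj}\le\sigma w_j/2. \tag{8}$$

*For all sufficiently large $\Gamma$, the deployment with MaxPressure at node $0$ and GPA at the terminal nodes is linearly unstable, for every choice of the parameters $\xi_g>0$.*

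*Proof of Theorem 1.* Take $r=\mu=\rho/3$ and an integer $K>1/r$, and let $b$ be given by Lemma 1. Use a single terminal node, which is shared and therefore has two orthogonal phases. For an integer $n$, set

$$w_k=b^{-k},\qquad n_k=n^{K+1-k},\qquad \tau_{k1}=\frac{2}{\kappa n_k},\qquad \pi_{kj}=2(b^K-1)\frac{n_j}{n_k}\mathbf 1_{\{j>k\}} .$$

By (5),

$$\beta_{kj}=\begin{cases}b^{k-j},& j<k,\\ 5/4,& j=k,\\ b^{K+k-j},& j>k,\end{cases}$$

so (6) holds.

Choose $c_0$ so large that (7) holds and $\rho_0=2\sum_kw_k/c_0\le\rho$. This choice does not depend on $n$. All the fractions $\pi_{kj}$ and $\tau_{k1}$ are $O(1/n)$. For large $n$, the routing is therefore admissible and (8) holds. The load of node $1$ is

$$\rho_1=r(1-\mu)\max_j\Big(1+\frac2{w_j}\sum_kw_k\pi_{kj}\Big)+\mu+\frac2\Gamma\sum_kw_k\tau_{k1}.$$

Since $r+\mu<\rho$, this is at most $\rho$ for large $n$ and $\Gamma$. Fix such an $n$, and then take $\Gamma$ large enough for Lemma 2. This proves (i).

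Part (ii) follows from Proposition 1 and Remark 2, because node $0$ has single-cell phases and node $1$ is terminal. ∎

### C. Single-cell phases

The same construction shows that the constant in Proposition 2 is optimal, even for acyclic networks with one MaxPressure node.

**Theorem 2.** *Let $K\ge2$, $\rho\in(1/K,1)$ and $\varepsilon>0$. There is a network with single-cell phases, in which one node of load at most $\varepsilon$ feeds $K$ terminal nodes of load at most $\rho$, that is linearly unstable when the first node runs MaxPressure and the others run GPA with any positive parameters. In particular, the constant $1$ in the condition $\sum_v\rho_v<1$ cannot be increased.*

*Proof.* Choose $r>1/K$ and $\mu>0$ with $r(1-\mu)+\mu<\rho$. Give stream $k$ its own split node $g(k)=k$, and set

$$w_k=1,\qquad n_k=n,\qquad \pi=0,\qquad \tau_{kk}=0,\qquad \tau_{k,k-l}=\frac{2b^l}{\kappa n}\quad(1\le l\le K-1).$$

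The routing is admissible once $\kappa n\ge4(b+\dots+b^{K-1})$. Condition (6) holds with $\theta=1/4$, and (8) is trivial. Node $0$ has load $2K/c_0$, and each terminal node has load $r(1-\mu)+\mu+O(1/\Gamma)$. Take $c_0$ and then $\Gamma$ large, and apply Lemma 2.

The loads sum to at most $K\rho+\varepsilon$, which can be made arbitrarily close to one. ∎

At high load, many lanes are not needed.

**Example 1 (six cells).** In the last construction take $K=2$, $r=3/4$, $n=1$ and $\kappa=4b$. Two cells $e_1,e_2$ enter the MaxPressure node. The outflow of $e_1$ is divided equally between $h_1$ and $q_2$, and that of $e_2$ between $h_2$ and $q_1$. GPA node $k$ serves $h_k$ and $q_k$ in separate phases.

The load is $4/c_0$ at node $0$ and $1-(1-\mu)/4+1/\Gamma$ at each GPA node. Take $c_0$ and then $\Gamma$ large. All loads are then less than one, so both pure deployments are stable by Proposition 1. The mixed deployment is linearly unstable by Lemma 2.

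## V. Classification of Safe Deployments

A *map* is a finite directed graph without self-loops, whose arcs are the permitted roads between junctions. A network is *supported on* the map if it has the same nodes and each of its cells runs along an arc or enters from outside. An arc may carry any number of cells, including none.

**Definition 2.** Let $\rho\in(0,1)$. A set $S$ of nodes of a map is *$\rho$-safe* if every network supported on the map, satisfying the assumptions of Section II and having loads at most $\rho$, is stable when the nodes in $S$ run GPA with any positive parameters and the others run MaxPressure.

**Theorem 3.** *For every map and every $\rho\in(0,1)$, a set $S$ is $\rho$-safe if and only if no arc enters $S$ from its complement.*

*Proof.* If there is no such arc, Proposition 1 applies. If there is one, place the network of Theorem 1 on it, with node $0$ at its tail and node $1$ at its head. ∎

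Safety therefore does not depend on $\rho$, and we simply call such sets *safe*. A deployment guarantees either every load below one or no positive load at all.

**Corollary 1.** *On a strongly connected map, only the two pure deployments are safe. A general map can be converted from MaxPressure to GPA through safe deployments, changing at most $m$ nodes per step, if and only if each strongly connected component has at most $m$ nodes. In particular, a safe conversion one node at a time exists exactly when the map is acyclic.*

*Proof.* By Theorem 3, a safe set contains every predecessor of each of its nodes. It is therefore a union of strongly connected components, so each component must be converted in a single step. Conversely, converting the components in topological order, upstream first, passes only through safe sets. ∎

## VI. Conclusion

The maximal stability of GPA extends to networks shared with MaxPressure when no cell leads from a MaxPressure node to a GPA node. As a condition on the map, this cannot be weakened at any positive load.

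The negative results are worst-case statements about the unmodified controllers in the deterministic point-queue model. They use widely different capacities and large initial volumes, and at low load they use many parallel cells. They do not say that a given mixed network must be unstable. Two questions remain open here: how many cells are needed at a given load, and whether a bound on the ratios between capacities gives a better guarantee than Proposition 2.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Since $2\sigma=1/r-1<K-1$, we can choose $\gamma>1$ close to one and then $\alpha$ such that

$$2\sigma(\gamma-1)<\alpha<1-\gamma^{1-K}.$$

Choose $b\ge2$ so large that

$$\frac{2\sigma+\alpha}{2\sigma+8/b}\ge\gamma,\qquad \frac{1-\gamma^{1-K}-14/b}{1+7/(\sigma b)}-\frac1b\ge\alpha,\qquad \frac7b<\alpha,\qquad \frac1b\le\gamma^{1-K}. \tag{9}$$

Write $D_k=E_k+H_k$. By (4) and (d), and since $\eta/r\le1/b$,

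$$D_k(t)\ge D_k(s)-2\sigma(t-s)-t/b,\qquad T\le s\le t. \tag{10}$$

By (c),

$$\dot D_k\le-\sigma\quad\text{wherever }H_k\ge\eta t. \tag{11}$$

Call stream $k$ *closed* at time $t$ if $B_k(t)>2t$. By (4) and (e), $E_k\le(1+\eta)t$. As $\eta\le1/2$, condition (b) shows that $u_k=0$ while stream $k$ is closed. On such an interval, $t-E_k(t)$ is constant, and the inequality $H_k\le\eta t$ is preserved because of (c).

Say that stream $1$ *starts a turn* at time $s$ if

$$D_1(s)\ge\alpha s,\qquad H_j(s)\le\eta s,\qquad s-E_j(s)\le\gamma^{j-K}s\qquad(2\le j\le K). \tag{12}$$

For other streams, shift the indices cyclically. Since $\eta\le\gamma^{1-K}$, condition (e) implies that stream $1$ starts a turn at time $T$. We show that (12) implies that stream $2$ starts a turn at some time $s_2\ge\gamma s$.

*Step 1: stream 1 is served while the others wait.* Let $s_1$ be the first time $t\ge s$ at which $H_1\le2t/b$. It is finite by (11). On $[s,s_1)$, every stream $j\ne1$ is closed, because $B_j\ge bH_1>2t$. Hence $H_j(s_1)\le\eta s_1$ for $j\ne1$, and (a) gives

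$$D_1(s_1)\le3H_1(s_1)+Kb^{K-1}\eta s_1\le7s_1/b. \tag{13}$$

Together with (10) and (12), this yields $(2\sigma+8/b)s_1\ge(2\sigma+\alpha)s$. Thus $s_1\ge\gamma s$ by (9).

*Step 2: the handover is short.* Let $s_2$ be the first time $t\ge s_1$ at which $H_1\le\eta t$. By (11) and (13),

$$s_2-s_1\le\frac{7s_1}{\sigma b}.$$

Stream $2$ was closed until $s_1$, so

$$D_2(s_1)\ge E_2(s_1)\ge s_1-\gamma^{2-K}s\ge(1-\gamma^{1-K})s_1 .$$

By (10) and (9), it follows that

$$D_2(t)\ge\big(1-\gamma^{1-K}-14/b\big)s_1-t/b\ge\alpha t,\qquad s_1\le t\le s_2. \tag{14}$$

*Step 3: no third stream enters during the handover.* This step is needed only if $K\ge3$. Put $Y=bH_1+H_2$, so that $B_j\ge bY$ for $3\le j\le K$. Suppose that $Y\le2t/b$ somewhere in $[s_1,s_2]$, and let $t^*$ be the first such time. Streams $3,\dots,K$ are closed on $[s,t^*)$, so $H_j(t^*)\le\eta t^*$ for $j\ge3$. Then (a) gives

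$$D_2(t^*)\le3Y(t^*)+Kb^{K-1}\eta t^*\le7t^*/b<\alpha t^*,$$

which contradicts (14). Hence streams $3,\dots,K$ are closed throughout $[s,s_2]$.

*Step 4: iteration.* At time $s_2$ we have $D_2(s_2)\ge\alpha s_2$ and $H_j(s_2)\le\eta s_2$ for all $j\ne2$. For $j\ge3$,

$$s_2-E_j(s_2)=s-E_j(s)\le\gamma^{j-K}s\le\gamma^{j-1-K}s_2,$$

and trivially $s_2-E_1(s_2)\le s_2$. So stream $2$ starts a turn at $s_2\ge\gamma s$. Conditions (a)–(d) are invariant under cyclic shifts. The argument therefore repeats, and the successive turns cover $[T,\infty)$.

It remains to bound the volume during a turn. On $[s,s_1]$ we have $E_2(t)\ge t-s$, so (10) and (12) give

$$D_1(t)+(2\sigma+\alpha)E_2(t)\ge(\alpha-1/b)\,t .$$

On $[s_1,s_2]$ we have (14). The constants are positive and are the same in every turn, which proves the lemma. ∎

### B. Proof of Lemma 2

Let $x^\circ$ be the state in which the lanes of each stream hold equal volumes and

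$$H_1=E_2=\dots=E_K=1,\qquad E_1=H_2=\dots=H_K=0,\qquad x_{q_g}=\kappa X_g .$$

The dynamics is autonomous, so we may start the clock at time $T$. Consider any solution with $x(T)\ge0$ and $\|x(T)-Tx^\circ\|_\infty<1$. These initial states contain a nonempty open set, and solutions exist by Remark 1.

We shall choose $\varepsilon>0$ small, then $\Gamma\ge1/\varepsilon$ large depending on $\varepsilon$, and finally $T$ large depending on $\varepsilon$ and $\xi$. Constants in $O(\cdot)$ may depend on the network data other than $\Gamma$. They do not depend on $\Gamma$, $\xi$, $T$, $t$ or the solution.

Let $2w_ku_k$ be the total outflow of the cells $e_{ki}$ of stream $k$. Let $w_ky_k$ be the total outflow of its cells $h_{ki}$, minus the inflow they receive through the fractions $\pi_{jk}$. Then (4) holds, and so does (e) for large $T$. Node $0$ discharges at total rate at most $c_0$, so by (8) the subtracted inflow lies in $[0,\sigma w_k/2]$.

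Put $f_g=X_g/(\xi_g+X_g+x_{q_g})$. For both shared and split nodes, (2) gives

$$y_k\le\frac{f_{g(k)}}{r(1-\mu)}, \tag{15}$$

and, whenever all the cells $h_{ki}$ of stream $k$ are nonempty,

$$y_k\ge\frac{f_{g(k)}}{r(1-\mu)}-\frac\sigma2 . \tag{16}$$

*Step 1: the lanes of a stream stay close.* Let $(e,h)$ and $(e',h')$ be two lanes of one stream, and put $\Delta_e=x_e-x_{e'}$ and $\Delta_h=x_h-x_{h'}$. Since $p_e-p_{e'}=\Delta_e-\Delta_h/2$,

$$\frac{d}{dt}\frac{\Delta_e^2+\Delta_h^2}{2}=-(z_e-z_{e'})(p_e-p_{e'})-(z_h-z_{h'})\Delta_h .$$

If $p_e>p_{e'}$, then MaxPressure does not serve $e'$. If $x_h>x_{h'}$, then $h$ is nonempty and is offered at least as much service as $h'$, so $z_h\ge z_{h'}$. The same holds with the lanes exchanged. The derivative is therefore nonpositive, and $|\Delta_e|,|\Delta_h|\le3$ at all times.

*Step 2: the cross cell copies $X_g$.* Fix a terminal node and drop its index. Put

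$$L=1+c_0+\frac{\sum_kw_k}{r(1-\mu)}.$$

Then $|\dot X|\le L$. For large $T$ we also have $\xi+X(T)\le LT$, and hence $\xi+X\le Lt$ for all $t\ge T$.

Let $\phi\in[0,c_0]$ be the flow that $q$ receives from node $0$. By (2),

$$\dot x_q=\mu\Gamma+\phi-\frac{\Gamma x_q}{\xi+X+x_q}. \tag{17}$$

The deviation $d=x_q-\kappa(\xi+X)$ therefore satisfies

$$\dot d=-\frac{\Gamma(1-\mu)\,d}{(1+\kappa)(\xi+X)+d}+\phi-\kappa\dot X .$$

The last two terms together have absolute value at most $(1+\kappa)L$. Where $|d|\ge\varepsilon t$, the first term has the sign of $-d$ and absolute value at least

$$\frac{\Gamma(1-\mu)\,\varepsilon}{(1+\kappa)L+\varepsilon}.$$

Choose $\Gamma$ so that this exceeds $(1+\kappa)L$. This choice does not involve $\xi$. For large $T$ we have $|d(T)|\le\varepsilon T$ and $\xi\le\varepsilon T$. It follows that $|d|\le\varepsilon t$ for all $t\ge T$, and so

$$x_{q_g}=\kappa X_g+O(\varepsilon t). \tag{18}$$

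*Step 3: conditions (c) and (d).* Suppose that $H_k\ge\eta t$, and let $g=g(k)$. By Step 1, all the cells $h_{ki}$ are nonempty when $T$ is large. Also $X_g\ge w_k\eta t$, so (18) gives $f_g=1-\mu+O(\varepsilon)$. Since $1/r=1+2\sigma$, inequality (16) yields (c) for small $\varepsilon$.

Next, $f_g\le1-x_{q_g}/(\xi_g+X_g+x_{q_g})$ at all times. Integrating (17) gives

$$\int_s^t f_g\le(1-\mu)(t-s)+\frac{x_{q_g}(t)}{\Gamma}=(1-\mu)(t-s)+O(\varepsilon t).$$

With (15), this yields (d) for small $\varepsilon$.

*Step 4: conditions (a) and (b).* Put $F_k=E_k-B_k$, and take $T\ge1/\varepsilon$. By (5), (6), Step 1 and (18), there is a positive $\delta=O(\varepsilon)$ such that

$$\Big|\frac{n_k}{2w_k}\,p_{e_{ki}}-F_k\Big|<\delta t\qquad\text{for all }k,i\text{ and }t\ge T. \tag{19}$$

Take $\varepsilon$ so small that $\delta\le\eta$. If $F_k<-\eta t$, all the cells $e_{ki}$ have negative pressure and are not served. This is (b).

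For (a), put $W=\sum_kw_k$ and

$$\Psi=\sum_kw_k[F_k+\delta t]_+ .$$

Since $F_k\le0$ at the state $Tx^\circ$, we have $\Psi(T)\le2\delta WT$ for large $T$.

Suppose that $\Psi>2\delta Wt$. Then $F_k>\delta t$ for some $k$, so by (19) some cell entering node $0$ has positive pressure. MaxPressure then allocates all its time to cells of positive pressure, and these cells are nonempty. Hence

$$\sum_kw_ku_k=c_0/2,$$

and, by (19), $u_k>0$ only if $F_k+\delta t>0$. Furthermore, (4), (15) and $\sum_j\beta_{kj}\le Kb^K$ give

$$\dot F_k\le1-u_k+\frac{Kb^K}{r(1-\mu)} .$$

Summing over the indices with $F_k+\delta t>0$ and using (7), we obtain

$$\dot\Psi\le W\Big(2+\frac{Kb^K}{r(1-\mu)}\Big)-\frac{c_0}{2}\le0 .$$

Thus $\Psi\le2\delta Wt$ for all $t\ge T$. In particular $F_k\le2\delta Wt/w_k$, which is (a) for small $\varepsilon$.

All the hypotheses of Lemma 1 hold, so $\liminf_{t\to\infty}\|x(t)\|/t>0$. ∎

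## References

[1] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," arXiv:1907.02045, 2019.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[3] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transp. Res. Part C*, vol. 36, 2013.

[4] L. Massoulié, "Structural properties of proportional fairness: Stability and insensitivity," *Ann. Appl. Probab.*, vol. 17, no. 3, 2007.

[5] N. Walton, "Concave switching in single and multihop networks," arXiv:1404.2725, 2014.

[6] S. Barman, *Performance, Throughput Properties, and Optimal Location Evaluation for Max-pressure Control*, M.S. thesis, University of Minnesota, 2022.

[7] D. Tsitsokas, A. Kouvelas, and N. Geroliminis, "Critical node selection method for efficient Max-Pressure traffic signal control in large-scale congested networks," *hEART*, 2022.

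[8] J. Zhu and C. Tan, "Stability-preserving reinforcement learning for heterogeneity-aware composite max-pressure traffic signal control," arXiv:2610.31037, 2026.

[9] D. Koukopoulos, M. Mavronicolas, S. Nikoletseas, and P. Spirakis, "On the stability of compositions of universally stable, greedy contention-resolution protocols," *Proc. DISC*, 2002.

[10] Q. Liang and E. Modiano, "Optimal network control in partially-controllable networks," arXiv:1901.01517, 2019.

[11] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Autom. Control*, vol. 36, no. 12, 1991.

[12] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, no. 3, 1992.

[13] M. Bramson, "Instability of FIFO queueing networks with quick service times," *Ann. Appl. Probab.*, vol. 4, no. 3, 1994.

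[14] J. G. Dai and J. H. Vande Vate, "The stability of two-station multitype fluid networks," *Oper. Res.*, vol. 48, no. 5, 2000.

[15] M. Bramson, B. D'Auria, and N. Walton, "Stability and instability of the MaxWeight policy," arXiv:1909.10825, 2019.

[16] G. van Kessel, R. Núñez-Queija, and S. Borst, "Differentiated bandwidth sharing with disparate flow sizes," *Proc. IEEE INFOCOM*, 2005.

[17] J.-P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*. Springer, 1984.
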